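# Optimal state estimation on finite windows: Exact feasibility and the minimal period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a turnpike property, the midpoints of truncated estimation problems approximate the full information estimate. They form a system trajectory if every state has its own additive disturbance, but in general they do not. We ask whether some other continuous rule that reads a finite data window can return an exact trajectory of nearly optimal cost. We consider smooth systems with $n$ states and $q$ disturbances, quadratic costs, and data near an equilibrium whose linearization is controllable, observable, and has a steady state with nonzero output. An exponential turnpike property then holds. For generic dynamics, the answer depends on the period $L$ with which the rule varies in time. If $Lq\ge n$, the worst-case averaged regret can be made exponentially small in the window length. If $Lq<n$, it is bounded away from zero, however long the window. For analytic systems with a scalar disturbance, time-invariant rules achieve vanishing regret if and only if the system is static feedback linearizable. The lower bounds rest on the canonical Ramsey theorem and fail if continuity is dropped.

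## I. Introduction

Full information estimation (FIE) fits a system trajectory to a whole batch of measurements. For long batches, it is attractive to process short windows independently. Schiller, Grüne, and Müller [1] show that, under a turnpike property, the midpoints of the window solutions are close to the FIE solution, and that their concatenation is approximately optimal.

This performance result requires dynamics $x^+=f_{\mathrm a}(x,u)+w$ with $w\in\mathbb R^n$, so that the disturbance can absorb any mismatch between neighboring windows. The subsequent work [2] keeps this structure. For other systems, [2, Rem. 6] proposes to evaluate sequences that violate the dynamics, and notes that the direct link to the estimation problem is then lost. The parallel scheme in [3] assumes a positive transition density, so that again every state sequence is feasible. If $q<n$, the midpoints will generally violate the dynamics. One might expect that a better way of combining the windows removes this small defect.

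In control, generating trajectories from a free sequence through a finite window is the subject of flatness. Discrete-time feedback linearizability is characterized in [4], [5], and forward flatness in [6]. Flat single-input discrete-time systems are static feedback linearizable [7, Th. 1], and generic continuous-time systems are not flat [8]. These results concern smooth parametrizations of all nearby trajectories. An estimator need be neither differentiable nor onto, so they do not settle our question.

We answer it near an equilibrium. Section III derives an obstruction that applies to every continuous rule with a finite window. Section IV complements it with constructions. For generic smooth dynamics, the least period that permits vanishing regret is $\lceil n/q\rceil$ (Theorem 1). For analytic dynamics with $q=1$, period one suffices exactly for static feedback linearizable systems (Theorem 2). Thus the performance result of [1] does not extend to generic systems with $q<n$ by any continuous time-invariant rule. Section V treats the reactor from [1]. Our use of Ramsey theory against local rules follows an idea from distributed computing [9].

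*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $y_{a:b}$ for $(y_a,\dots,y_b)$, and $|x|_Q^2=x^\top Qx$. The constant $K$ may change from line to line. It does not depend on the data, the horizons, or the radii $\delta,\epsilon$ introduced below.

## II. Problem Setup

### A. System description

Consider
$$x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t)+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $w_t\in\mathbb R^q$, and $y_t\in\mathbb R^p$. Known inputs are held constant and omitted. The maps $f,h$ are smooth and vanish at the origin, with Jacobians $A=f_x(0)$, $B=f_w(0)$, $C=h_x(0)$. Let $F_\ell(x,w_{0:\ell-1})$ be the state reached from $x$ in $\ell$ steps.

**Assumption 1.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and there are $a,b$ with $a=Aa+Bb$ and $Ca\neq0$.

The constraint sets $\mathcal X,\mathcal W$ are closed balls of radius $\delta$ about the origin, and $\mathcal Z=\mathcal X\times\mathcal W$. A *trajectory* is a sequence $z_j=(x_j,w_j)\in\mathcal Z$ with $x_{j+1}=f(z_j)$. The data are arbitrary sequences in the closed ball $\mathcal Y$ of radius $\epsilon$, and $v$ is unconstrained. A statement holds *locally* if it holds for all sufficiently small $\delta$ and all $\epsilon\le\epsilon_0(\delta)$.

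### B. Optimal state estimation

For $I=\mathbb I_{[t_0,t_1]}$, the problem $P_I$ minimizes
$$J_I(z;y)=\sum_{j=t_0}^{t_1-1}\big(|w_j|_Q^2+|y_j-h(x_j)|_R^2\big)+|y_{t_1}-h(x_{t_1})|_G^2$$
over trajectories on $I$. Here $Q,R,G$ are positive definite, and $w_{t_1}=0$ by convention. The optimal value is $V_I(y)$. For $I=\mathbb I_{[0,T]}$ we write $J_T$ and $V_T$.

The next lemma shows that the turnpike property of [1] holds in our setting. It is a variant of known sensitivity results [10]. We include a proof because we need global minimizers.

**Lemma 1 (Exponential turnpike).** Under Assumption 1, there is $\rho\in(0,1)$ such that the following holds locally whenever $t_1-t_0\ge n$.

1. $P_I$ has a unique solution $z^I(y)$, and $|z^I_j|\le K\epsilon$.
2. Every trajectory on $I$ satisfies $J_I(z;y)-V_I(y)\le K\sum_j|z_j-z^I_j|^2$.
3. For $j\in I\subseteq I'$,
$$|z^I_j(y)-z^{I'}_j(y')|\le K\Big(\max_{i\in I}|y_i-y'_i|+\epsilon\sum_e\rho^{|j-e|}\Big),\tag{2}$$
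where $e$ ranges over the endpoints of $I$ that are not endpoints of $I'$.

*Proof.* By observability, the map $(x_0,w_{0:n-1})\mapsto(h(x_0),\dots,h(x_{n-1}),w_{0:n-1})$ has injective derivative at zero, so it is bi-Lipschitz nearby. Summing over subintervals of length $n$ shows that the difference of two trajectories satisfies
$$\sum_j|\Delta z_j|^2\le K\sum_j\big(|\Delta w_j|_Q^2+|\Delta h(x_j)|_{R_j}^2\big),\tag{3}$$
where $R_{t_1}=G$ and $R_j=R$ otherwise. The same holds for the linearized system.

Introduce the Lagrangian $J_I+\sum_j\lambda_j^\top(f(z_j)-x_{j+1})$ and set $\zeta_j=(z_j,\lambda_j)$, with $\zeta_{t_1}=x_{t_1}$. Stationarity reads
$$M_I\zeta=g(\zeta,y),\qquad M_I=\begin{pmatrix}H&D^\top\\ D&0\end{pmatrix},\tag{4}$$
where $M_I$ is the Hessian at $\zeta=0$, $y=0$. The block $g_j$ is a smooth function of $(\zeta_j,y_j)$. It vanishes at zero, as does its derivative with respect to $\zeta_j$.

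By (3), $H$ is uniformly positive definite on $\ker D$. A stabilizing feedback for $(A,B)$ provides a uniformly bounded right inverse of $D$. Hence $M_I^{-1}$ is uniformly bounded. Ordered by time, $M_I$ is block tridiagonal. The inverse of a band matrix decays exponentially away from the diagonal, with constants depending only on the bandwidth and the norms of the matrix and its inverse [11]. So, for some $\rho<1$, $M_I^{-1}$ is uniformly bounded in all norms $\max_j|\zeta_j|/\omega_j$ with $\rho\le\omega_{j+1}/\omega_j\le1/\rho$.

On the set $\max_j|\zeta_j|\le K\epsilon$, the map $g$ has Lipschitz constant $O(\epsilon)$ in $\zeta$ and $O(1)$ in $y$. The contraction principle gives a solution $\zeta^I$ of (4) in this set. For any trajectory $z$, put $\Delta z=z-z^I$. Expanding the Lagrangian gives
$$J_I(z;y)-J_I(z^I;y)=\sum_j\big(|\Delta w_j|_Q^2+|\Delta h(x_j)|_{R_j}^2\big)+O(\epsilon)\sum_j|\Delta z_j|^2.$$
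Indeed, the linear terms cancel, and the Taylor remainders of $f$ and $h$ are multiplied by $\lambda^I_j$ and $2R_j(h(x_j^I)-y_j)$. With (3), this proves the first two claims.

Finally, the restriction of $\zeta^{I'}(y')$ to $I$ solves (4) with data $y'$, up to residuals $O(\epsilon)$ in the blocks $e$. Subtract the two equations, take the bracket in (2) as the weight $\omega_j$, and absorb the $O(\epsilon)$ Lipschitz term. This gives (2). ∎

For $y\in\mathcal Y^{\mathbb Z}$, (2) shows that $z^I(y)$ converges pointwise as $I\uparrow\mathbb Z$. The limit $z^\infty(y)$ is a trajectory, it commutes with time shifts, and (2) remains valid for $I'=\mathbb Z$. In particular, for even $N\ge n$ the *midpoint sequence* satisfies
$$\tilde z_j:=z_j^{\mathbb I_{[j-N/2,\,j+N/2]}}(y),\qquad|\tilde z_j-z_j^\infty|\le K\epsilon\rho^{N/2}.\tag{5}$$

### C. Window estimators

A *window estimator* of even length $N$ and period $L$ has the form
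$$\hat z_j=\phi_j(y_{j-N/2:j+N/2})\in\mathcal Z,\qquad\phi_{j+L}=\phi_j.$$
It is *time-invariant* if $L=1$, and *feasible* if $\hat z$ is a trajectory for all $y\in\mathcal Y^{\mathbb Z}$. It is *admissible* if it is feasible and all $\phi_j$ are continuous. Away from the ends of the batch, the estimator of [1] for additive disturbances is locally admissible and time-invariant.

We measure performance by the worst-case averaged regret
$$\operatorname{Reg}(\phi)=\sup_y\ \limsup_{T\to\infty}\frac{J_T(\hat z;y)-V_T(y)}{T}.$$
Let $\mathcal R_L(N)$ be its infimum over admissible estimators of length $N$ and period $L$. We call the period $L$

- *sufficient* if, locally, $\mathcal R_L(N)\le K\epsilon^2\rho^N$ for all even $N$;
- *obstructed* if there is $c>0$ such that, locally, $\mathcal R_L(N)\ge c\epsilon^2$ for all even $N$.

The estimator $\hat z\equiv0$ has regret at most $K\epsilon^2$. At an obstructed period, using the data therefore gains at most a constant factor.

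## III. An obstruction to feasibility

In this section the cost plays no role, $\mathcal Z\subseteq\mathbb R^{n+q}$ is arbitrary, and $\mathcal Y\subseteq\mathbb R^p$ is any connected set. An estimator of period $L$ is *blind* if it returns the same state sequence for all $L$-periodic data.

### A. Motivating example

For $x_1^+=w$, $x_2^+=x_1+x_2w$, the successors of a state form a line, and different states give different lines. Two states thus have at most one common successor.

Consider a feasible rule $\hat x_j=\psi(y_j,y_{j+1})$ and fix $y_1$. Then $\hat x_0$ depends only on $y_0$, and $\hat x_1$ only on $y_2$. They cannot both vary, since two states would then have two common successors.

For a general continuous rule, the samples that influence the estimate may change with the data. We therefore look for data on which they do not.

### B. Structure of admissible estimators

We use the canonical Ramsey theorem of Erdős and Rado [12]. *For every map defined on the increasing $(r+1)$-tuples from an infinite subset of $\mathbb N$, there are a further infinite subset and a set $S\subseteq\mathbb I_{[0,r]}$ such that two tuples from that subset have the same image if and only if they agree in the positions $S$.*

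An *index sequence* is a strictly increasing map $\kappa:\mathbb N\to\mathbb N$, where $0\in\mathbb N$.

**Lemma 2 (Canonical trajectories).** Let an admissible estimator of period $L$ not be blind. Then there are finite sets $S_j\subset\mathbb N$, $j\geq0$, not all empty, with $S_{j+L}=S_j+1$, and trajectories $(z^\kappa_j)_{j\ge0}$, one for each index sequence $\kappa$, such that
$$x_j^\kappa=x_j^{\kappa'}\iff\kappa\text{ and }\kappa'\text{ agree on }S_j.\tag{6}$$

*Proof.* Starting at time $-N/2$, group the data into blocks $b_0,b_1,\ldots\in\mathcal Y^L$. Then
$$\hat x_{iL+\theta}=\psi_\theta(b_i,\dots,b_{i+N}),\qquad\theta\in\mathbb I_{[0,L-1]},$$
with continuous $\psi_\theta$. Since the estimator is not blind, $\bar\psi(c):=\psi_{\theta_0}(c,\dots,c)$ is nonconstant for some $\theta_0$. Its range is connected, hence uncountable.

Let $\mathcal D\subset\mathcal Y^L$ be countable and dense. Choose $c$ with
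$$\bar\psi(c)\notin\psi_{\theta_0}(\mathcal D^{N+1}),\tag{7}$$
and choose $c_k\in\mathcal D$ with $c_k\to c$. Apply the Erdős–Rado theorem successively to the $L$ maps $(k_0,\dots,k_N)\mapsto\psi_\theta(c_{k_0},\dots,c_{k_N})$, and relabel the remaining subsequence. This gives sets $S_\theta$. Put $S_{iL+\theta}=S_\theta+i$, and let $z^\kappa$ be the estimate for the data $b_i=c_{\kappa_i}$. Then (6) holds.

If $S_{\theta_0}$ were empty, $\psi_{\theta_0}(c_k,\dots,c_{k+N})$ would not depend on $k$. It would equal its limit $\bar\psi(c)$, contradicting (7). ∎

**Remark 1 (Continuity).** The proof uses continuity only of the state estimates, and only at $L$-periodic windows.

### C. Generic systems

Fix $d\ge n(3n+1)^2$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{n+q}\to\mathbb R^n$ of degree at most $d$ that vanish at zero. A property holds for *generic* $f$ if, for every smooth $f_0$ with $f_0(0)=0$, it holds for $f=f_0+\pi$ for Lebesgue-almost every $\pi\in\mathcal P$.

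For a finite set $E\subset\mathbb R^{n+q}$, let $X(E)$ consist of all states $x$ and $f(x,w)$ with $(x,w)\in E$.

**Lemma 3 (Sparse transitions).** For generic $f$, every $E\subset\mathbb R^{n+q}\setminus\{0\}$ with $|E|\le d$ satisfies
$$(n-q)|E|\le n|X(E)|.\tag{8}$$

*Proof.* Fix a directed multigraph with $v$ vertices and $e\le d$ edges such that $(n-q)e>nv$. Assign a state to each vertex and a disturbance to each edge, so that the $e$ pairs $(x_{\rm tail},w)$ are distinct and nonzero. These assignments form an open subset of $\mathbb R^{nv+qe}$.

Consider the $ne$ equations $(f_0+\pi)(x_{\rm tail},w)=x_{\rm head}$. Their derivative with respect to $\pi$ is onto, since $\mathcal P$ interpolates arbitrary values at $e$ distinct nonzero points. Their solutions thus form a manifold of dimension $\dim\mathcal P+nv+qe-ne<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. There are finitely many such graphs, and any violation of (8) realizes one of them. ∎

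**Proposition 1.** For generic $f$, every admissible estimator whose period satisfies $Lq<n$ is blind.

*Proof.* Suppose otherwise and apply Lemma 2. We construct a set $E$ that violates (8).

*Choice of a time interval.* Choose $i\ge L$ such that $U=S_i\cup S_{i+1}$ has maximal cardinality among all such unions. Since $U$ is finite and nonempty, $S_j$ and $S_{j+L}$ cannot both equal $U$. Hence there are a largest $j_0\le i$ and a smallest $j_1\ge i+1$ with $S_{j_0}\ne U$ and $S_{j_1}\ne U$. All sets strictly between these times equal $U$. By maximality of $|U|$,
$$S_{j_0}\subsetneq U,\qquad S_{j_1}\subsetneq U,\qquad S_{j_0}\cup S_{j_0+1}=U.$$
Moreover, $j_1\le j_0+L$, because $|S_{j_0+L}|=|S_{j_0}|<|U|$.

*Choice of trajectories.* Pick $\alpha\in U\setminus S_{j_0}$ and $\beta\in U\setminus S_{j_1}$, possibly equal, and let $k=3n+1$. Let $\kappa_l$ range over $\mathbb I_{[kl,\,kl+k-1]}$ for $l\in\{\alpha,\beta\}$, and set $\kappa_l=kl$ otherwise. This gives $m\in\{k,k^2\}$ index sequences.

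By (6), their trajectories take $m/k$ state values at time $j_0$, and likewise at time $j_1$. The set $X_{\rm end}$ of these states has at most $2m/k$ elements. Also by (6), the $m$ pairs $(x^\kappa_{j_0},x^\kappa_{j_0+1})$ are distinct, and hence so are the points $z_{j_0}^\kappa$.

*Counting.* Let $X_{\rm mid}$ be the set of states outside $X_{\rm end}$ that these trajectories visit strictly between $j_0$ and $j_1$. Its cardinality $m'$ is at most $(L-1)m$.

Form $E$ from the $m$ points $z^\kappa_{j_0}$ and, for each state in $X_{\rm mid}$, one point $z_j^\kappa$ with that state and $j_0<j<j_1$. Delete the origin if it occurs. Then
$$m+m'-1\le|E|\le Lk^2\le d,\qquad X(E)\subseteq X_{\rm end}\cup X_{\rm mid}.$$
Now (8) gives $(n-q)(m+m'-1)\le n(2m/k+m')$. Since $m'\le(L-1)m$ and $m\ge k$,
$$(n-Lq)m\le 2nm/k+n\le3nm/k<m.$$
This contradicts $Lq<n$. ∎

### D. Systems with a scalar disturbance

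Let $q=1$ and let $f$ be analytic. The system is *static feedback linearizable* if there are analytic state coordinates $\Xi$ near zero, with $\Xi(0)=0$, such that
$$\Xi_i(f(x,w))=\Xi_{i+1}(x)\quad(i<n),\qquad\partial_w(\Xi_n\circ f)(0)\ne0.\tag{9}$$

**Proposition 2.** Let $q=1$, let $f$ be analytic, and let $(A,B)$ be controllable. If the system is not static feedback linearizable, there is a neighborhood of the origin such that every admissible time-invariant estimator with values in it is blind.

*Proof.* We use induction on $n$. For $n=1$ the system is linearizable, so let $n\ge2$.

Since $B\ne0$, we may reorder the states and use $f_1(x,w)$ as the new disturbance. Thus $f(x,w)=(w,\tilde f(x,w))$. As $[A\ B]$ has rank $n$, the Jacobian $f_x$ has rank $n-1$ near zero. Let the analytic vector $Y(z)\ne0$ span $\ker f_x(z)$, and set
$$\Omega(z)=(\partial_wf_x)(z)\,Y(z)$$
on a small ball.

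**Case 1: $\Omega\equiv0$.** Here we use the standard reduction behind linearizability tests, cf. [4], [6]. Differentiating $f_xY=0$ shows that $\partial_wY$ is parallel to $Y$. Thus $\ker f_x$ does not depend on $w$, and locally
$$\tilde f(x,w)=\Lambda(\tilde f(x,0),w)$$
with $\Lambda$ analytic and $\Lambda(\cdot,0)=\mathrm{id}$. In the coordinates defined by $x=(\omega,\Lambda(\xi,\omega))$, the system becomes
$$\xi^+=\bar f(\xi,\omega),\qquad\omega^+=w.$$

The first equation is a system with $n-1$ states and disturbance $\omega$. Its linearization is controllable, so $\partial_\omega\bar f(0)\neq0$. It is not linearizable, since linearizing coordinates $\bar\Xi$ would give coordinates $(\bar\Xi,\bar\Xi_{n-1}\circ\bar f)$ satisfying (9).

An admissible estimator yields an admissible estimator $(\hat\xi,\hat\omega)$ for this smaller system. By induction, $\hat\xi$ takes one value $\bar\xi$ on all constant data. For such data, $\bar f(\bar\xi,\hat\omega)=\bar\xi$, which determines $\hat\omega$ in a small neighborhood. So the estimator is blind.

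**Case 2: $\Omega\not\equiv0$.** Choose a coordinate function $\varsigma$ on $\mathbb R^{n+1}$ such that $(f,\varsigma)$ is a local diffeomorphism. Its inverse has the form $(x',s)\mapsto(\gamma(x',s),x_1')$, so $\partial_s\gamma\ne0$. The curve $\gamma(x',\cdot)$ lists the predecessors of $x'$. With $z=(x,w)$, define
$$\Theta(s,t,z)=|f(\gamma(f(z),s),t)-f(x,t)|^2,$$
$$\Psi(x,w_{0:n})=\Omega(F_n(x,w_{0:n-1}),w_n).$$
Take $\eta>0$ so small that, near the closed cubes of half-width $\eta$, the above chart is valid, $\Theta$ and $\Psi$ are analytic, and $\partial F_n/\partial w_{0:n-1}$ is invertible.

For a function analytic near a compact cube, the fibers of its zero set under a coordinate projection have a uniformly bounded number of connected components [13]. Hence there is $k$ such that, for all $(t,z)$ in the cube, $\Theta(\cdot,t,z)$ vanishes identically as soon as it has $k$ zeros in $[-\eta,\eta]$.

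Suppose an admissible time-invariant estimator with values in $[-\eta,\eta]^{n+1}$ is not blind. Lemma 2 gives $S_j=S_0+j$ with $S_0\neq\emptyset$. Put $\alpha=\min S_0$ and $\beta=\max S_0$. Call $\kappa$ *spread* if all its increments are at least $k$.

*Step 1: $\Omega(z)=0$ for every $z=z_j^\kappa$ with $\kappa$ spread.* Add $i\in\mathbb I_{[0,k-1]}$ to $\kappa_{j+\alpha}$, and add $m\in\mathbb N$ to all entries from position $j+\beta+1$ on. The result is an index sequence. By (6), its state at time $j$ is an injective function of $i$ alone, and its state at time $j+1$ is an injective function of $m$ alone.

We obtain distinct states $x^0=x,x^1,\dots,x^{k-1}$ with infinitely many common successors, one of which is $f(z)$. Therefore $x^i=\gamma(f(z),s_i)$ with distinct $s_i\in[-\eta,\eta]$. The disturbance equals the first component of the successor. So there are distinct $t_m\in[-\eta,\eta]$ with $\Theta(s_i,t_m,z)=0$ for all $i,m$.

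By the choice of $k$ and the identity theorem in $t$, $\Theta(\cdot,\cdot,z)\equiv0$. That is, $f(\gamma(f(z),s),t)=f(x,t)$. Differentiating at $s=\varsigma(z)$ gives $f_x(x,t)\,\partial_s\gamma=0$ for all $t$. Taking $t=w$ shows that $\partial_s\gamma$ is a nonzero multiple of $Y(z)$. Differentiating in $t$ then gives $\Omega(z)=0$.

*Step 2: $\Omega\equiv0$.* Consider spread sequences with fixed $\kappa_0,\dots,\kappa_\beta$. This fixes $x_0$. The entries up to position $j+\beta$ determine $x_{0:j}$ and $w_{0:j-1}$. By (6), the infinitely many choices of the next entry give distinct $x_{j+1}$, hence distinct $w_j$. The resulting tuples $w_{0:n}$ thus form a tree in which every node has infinitely many continuations in $[-\eta,\eta]$.

By Step 1, $\Psi(x_0,\cdot)$ vanishes on all these tuples. Applying the identity theorem successively in $w_n,\dots,w_0$ gives $\Psi(x_0,\cdot)\equiv0$. Since $F_n(x_0,\cdot)$ is a local diffeomorphism, $\Omega$ vanishes on an open set, and hence identically. This contradicts the hypothesis of Case 2. ∎

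## IV. Performance of window estimators

We now convert blindness into a lower bound on the regret and construct estimators in the remaining cases.

### A. Performance bounds and the minimal period

**Lemma 4 (Regret bounds).** Under Assumption 1, there is $c>0$ such that the following holds locally for feasible window estimators.

1. If $|\hat z_j-z_j^\infty|\le\eta$ for all $j$ and $y$, then $\operatorname{Reg}(\phi)\le K\eta^2$.
2. If the estimator is blind, then $\operatorname{Reg}(\phi)\ge c\epsilon^2$.

*Proof.* In the first case, Lemma 1 and (2) with $I'=\mathbb Z$ give $J_T-V_T\le K((T+1)\eta^2+\epsilon^2)$.

For the second claim, scale $(a,b)$ so that $|Ca|=1$. Consider the constant data $\pm\bar y$ with $\bar y=\epsilon Ca$. Both estimates are periodic, and their state sequences coincide. Since
$$|\bar y-h(x)|_R^2+|\bar y+h(x)|_R^2\ge2|\bar y|_R^2,$$
one of them has average cost at least $|\bar y|_R^2$.

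By controllability, $[A-I_n\ \ B]$ has rank $n$. Hence (1) has a curve of equilibria $s(a,b)+O(s^2)$. Let $\theta=|Ca|_R^2/(|Ca|_R^2+|b|_Q^2)>0$. For the data $\pm\bar y$, the equilibrium with $s=\pm\theta\epsilon$ has stage cost $(1-\theta)|\bar y|_R^2+O(\epsilon^3)$. The regret is therefore at least $\theta|\bar y|_R^2/2$ for small $\epsilon$. ∎

Our constructions use the following operation. Suppose that
$$\operatorname{rank}[B\ \ AB\ \cdots\ A^{\ell-1}B]=n,\tag{10}$$
and let $W$ be a right inverse of $\partial F_\ell/\partial w_{0:\ell-1}$ at zero. By the implicit function theorem, the equation $F_\ell(x,w_{0:\ell-1}+W\vartheta)=x'$ has a unique small solution $\vartheta$, which is smooth in $(x,w_{0:\ell-1},x')$ near zero.

To *repair* a sequence on an interval of $\ell$ steps, we keep its two end states, correct the disturbances by $W\vartheta$, and recompute the intermediate states. This smooth operation produces a trajectory on the interval and leaves trajectories unchanged. It therefore increases the maximal distance to $z^\infty$ by at most a constant factor.

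**Proposition 3.** Let Assumption 1 hold. If (10) holds with $\ell=L$, then period $L$ is sufficient. If $q=1$ and (9) holds, then period one is sufficient.

*Proof.* Any bounded range of $N$ is covered by $\hat z\equiv0$, so let $N$ be large.

In the first case, take the midpoint sequence with windows of length $N-2L$ and repair it on each interval $\mathbb I_{[iL,(i+1)L]}$.

In the second case, use windows of length $N-2n$ and put $\chi_j=\Xi_1(\tilde x_j)$. Set $\hat x_j=\Xi^{-1}(\chi_j,\dots,\chi_{j+n-1})$, and solve $\Xi_n(f(\hat x_j,\hat w_j))=\chi_{j+n}$ for $\hat w_j$. By (9), this operation is smooth, produces a trajectory, and leaves trajectories unchanged.

Both estimators have length at most $N$ and are continuous by (2). By (5), they satisfy $|\hat z_j-z^\infty_j|\le K\epsilon\rho^{N/2}$. In particular, they take values in $\mathcal Z$ for small $\epsilon$. Lemma 4 completes the proof. ∎

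**Theorem 1 (Minimal period).** Let $C\ne0$. For generic $f$, Assumption 1 holds, every period $L$ with $Lq\ge n$ is sufficient, and every period $L$ with $Lq<n$ is obstructed.

*Proof.* The linear part of $\pi$ shifts $(A,B)$ arbitrarily. Each of the following conditions fails only on a proper algebraic subset of the pairs $(A,B)$: observability, condition (10) with $\ell=\lceil n/q\rceil$, $\det(I_n-A)\neq0$, and $C\operatorname{adj}(I_n-A)B\ne0$. Together they imply Assumption 1. Sufficiency now follows from Proposition 3. The obstruction follows from Proposition 1 and Lemma 4. ∎

**Theorem 2 (Scalar disturbance).** Let $q=1$, let $f$ be analytic, and let Assumption 1 hold. If the system is static feedback linearizable, period one is sufficient. Otherwise, period one is obstructed.

*Proof.* The first claim is part of Proposition 3. The second follows from Proposition 2 and Lemma 4. ∎

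The obstruction also occurs when the disturbance enters linearly.

**Corollary 1 (Constant disturbance matrix).** Let $f(x,w)=f_{\mathrm a}(x)+\pi(x)+Bw$, where $f_{\mathrm a}$ is smooth, $f_{\mathrm a}(0)=0$, and $\operatorname{rank}B=q<n$. Let $C\ne0$. For almost every polynomial map $\pi$ of degree at most $d$ with $\pi(0)=0$, period $L$ is sufficient if $(L+1)q\ge n$ and obstructed otherwise.

*Proof.* Assumption 1 holds for almost every $A$, as above. After a linear change of coordinates, the system reads
$$\xi^+=g_1(\xi,\omega),\qquad\omega^+=g_2(\xi,\omega)+w.$$
The first equation is a generic system with $n-q$ states and the $q$ disturbances $\omega$.

If $Lq\ge n-q$, repair the midpoint states $(\tilde\xi,\tilde\omega)$ for this system and recover $\hat w$ from the second equation. The proof of Proposition 3 applies.

If $Lq<n-q$, Proposition 1 shows that $\hat\xi$ is the same for all $L$-periodic data. Since $q<n-q$, the matrix $\partial_\omega g_1(0)$ is injective for almost every $\pi$. Locally, $(\hat\xi_j,\hat\xi_{j+1})$ then determines $\hat\omega_j$. The estimator is blind, and Lemma 4 applies. ∎

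### B. Role of the requirements

**Remark 2 (Window and feasibility).** With an infinite window, $z^\infty$ is feasible, time-invariant, and has zero regret. The midpoint sequence has a finite window and violates the dynamics by only $O(\epsilon\rho^{N/2})$. Our lower bounds thus concern *exact* feasibility with a *finite* window.

Continuity cannot be omitted either, as an adaptation of Krieger's marker construction [14] shows.

**Proposition 4 (Discontinuous estimators).** Under Assumption 1, locally, there are feasible time-invariant window estimators with arbitrarily small regret.

*Proof.* Fix $\eta\in(0,\epsilon]$ and $m\ge n^2$ with $\epsilon\rho^m\le\eta$. Round each $y_j$, by a fixed rule, to a point $\bar y_j$ of a finite $\eta$-net of $\mathcal Y$. Call $j$ *regular* if the word $\bar y_{j-m:j+m}$ has a period of at most $n$. Extend this word to a sequence $y^{(j)}$, with that period if $j$ is regular and by zeros otherwise. Put $\check z_j=z_j^\infty(y^{(j)})$. Two applications of (2) give $|\check z_j-z_j^\infty(y)|\le K\eta$.

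Two sequences with periods at most $n$ coincide if they agree in $n^2$ consecutive places. So if $j$ and $j+1$ are regular, then $y^{(j)}=y^{(j+1)}$ and $\check x_{j+1}=f(\check z_j)$.

Distinct irregular times at distance at most $n$ carry different words. Go through the finitely many words in a fixed order. Mark each irregular time that carries the current word, unless a mark already lies within distance $n$. This is a time-invariant rule with a finite window. Marks are more than $n$ apart, and every irregular time lies within distance $n$ of a mark.

Repair $\check z$ between consecutive marks that are at most $4n$ apart. In each longer or infinite gap, repair the $2n$ steps adjacent to each bounding mark. These intervals share no steps, and their lengths lie in $\mathbb I_{[n,4n]}$, so (10) holds. Every remaining step joins two regular times. The result is a trajectory within $K\eta$ of $z^\infty(y)$. By Lemma 4, its regret is at most $K\eta^2$. ∎

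## V. Example

Consider the batch reactor from [1] with a single disturbance that models evaporation or dilution:
$$x^+=x+t_\Delta r(x)\nu+wx,\qquad y=x_1+x_2+v.$$
Here $r(x)=k_1x_1^2-k_2x_2$, $\nu=(-2,1)^\top$, and $k_1,k_2,t_\Delta>0$. We center the coordinates at an equilibrium $\bar x$ with positive entries and $r(\bar x)=0$. Then
$$B=\bar x,\qquad AB-B=t_\Delta k_1\bar x_1^2\,\nu,\qquad CA-C=-t_\Delta(2k_1\bar x_1,\,-k_2).$$
Assumption 1 holds with $a=(k_2,2k_1\bar x_1)^\top$ and $b=0$.

The successors of $x$ lie on the line $t_\Delta r(x)\nu+\mathbb Rx$. If two states near $\bar x$ have two common successors, their lines coincide. The states then lie on one ray and have the same value of $r$. Since $\nabla r(\bar x)^\top\bar x=k_1\bar x_1^2>0$, they are equal.

Under (9), all nearby states with the same value of $\Xi_2$ would share a curve of successors. The reactor is therefore not linearizable. Period one is obstructed by Theorem 2, while period two is sufficient by Proposition 3.

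If the disturbance instead enters as a feed $(w,0)^\top$, then $\Xi=(x_2-\bar x_2,\ x_2-\bar x_2+t_\Delta r(x))$ satisfies (9), and period one is sufficient.

**Remark 3 (Robustness).** For the reactor with dilution, locally no feasible time-invariant window estimator, continuous or not, satisfies
$$|\hat x_j-x_j|\le\sigma\big(\sup_i|w_i|+\sup_i|v_i|\big)$$
for all true trajectories, with $\sigma$ continuous and $\sigma(0)=0$. Indeed, each constant output in $\mathcal Y$ comes from an undisturbed equilibrium. The bound would make the state estimate exact and continuous at constant windows. By Remark 1, Lemma 2 would apply. Varying $\kappa$ as in Step 1 of Proposition 2 would then give two states with two common successors.

## VI. Conclusion

An exponential turnpike property does not ensure that a continuous time-invariant rule can assemble finite windows into a nearly optimal trajectory. Near an equilibrium of a generic system, the rule must vary with period at least $\lceil n/q\rceil$, and this period already gives exponentially small regret. For analytic systems with one disturbance that satisfy Assumption 1, time invariance is possible exactly under static feedback linearizability. Characterizing the exceptional systems with several disturbances remains open.

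## References

[1] J. D. Schiller, L. Grüne, and M. A. Müller, "Optimal state estimation: Turnpike analysis and performance results," *Proc. European Control Conf.*, 2025, arXiv:2409.14873.

[2] J. D. Schiller, L. Grüne, and M. A. Müller, "Performance guarantees for optimization-based state estimation using turnpike properties," arXiv:2501.18385.

[3] N. Whiteley, M. W. Jones, and A. P. F. Domanski, "The infinite Viterbi alignment and decay-convexity," arXiv:1810.04115.

[4] J. W. Grizzle, "Feedback linearization of discrete-time systems," in *Analysis and Optimization of Systems*, Springer, 1986, pp. 273–281.

[5] B. Jakubczyk, "Feedback linearization of discrete-time systems," *Syst. Control Lett.*, vol. 9, pp. 411–416, 1987.

[6] B. Kolar, J. Diwold, and M. Schöberl, "Necessary and sufficient conditions for difference flatness," arXiv:1909.02868.

[7] J. Diwold, B. Kolar, and M. Schöberl, "A trajectory-based approach to discrete-time flatness," arXiv:2012.08170.

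[8] P. Rouchon, "Necessary condition and genericity of dynamic feedback linearization," *J. Math. Syst. Estim. Control*, vol. 4, 1994.

[9] M. Naor and L. Stockmeyer, "What can be computed locally?" *SIAM J. Comput.*, vol. 24, pp. 1259–1277, 1995.

[10] S. Shin and V. M. Zavala, "Controllability and observability imply exponential decay of sensitivity in dynamic optimization," *IFAC-PapersOnLine*, vol. 54, no. 6, pp. 179–184, 2021.

[11] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, pp. 491–499, 1984.

[12] P. Erdős and R. Rado, "A combinatorial theorem," *J. London Math. Soc.*, vol. 25, pp. 249–255, 1950.

[13] L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, pp. 189–193, 1986.

[14] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, pp. 195–202, 1982.
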